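\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathop{\rm E}\nolimits}

\begin{document}

\title[Convergence Rates for Execution with Uncertain Impact]{Sharp Worst-Case Convergence Rates for Optimal Execution with Uncertain Market Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 91G80; Secondary 93E20, 60G51, 49M25.}
\keywords{Optimal execution, uncertain market impact, subordinator, rate of convergence, lower bound}

\begin{abstract}
Ishitani and Kato proved that the value of an $n$-period execution problem with random market impact converges to that of a control problem driven by a subordinator. We show that under their assumptions the convergence can be arbitrarily slow, even for linear impact and a risk-neutral trader. We then find the best rate valid for all convex impact functions and all utilities that are Lipschitz in cash and price. If the subordinator has positive drift and its jump part has Laplace exponent $O(\lambda^\alpha)$ with $\alpha<1$, the error is $O(n^{-\theta})$ plus the consistency error of the impact function, where $\theta=\min\{1/3,(1-\alpha)/(2-\alpha)\}$. Linear impact in a Black--Scholes market attains this order for every $\alpha$. The bound can fail when the drift is zero.
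\end{abstract}

\maketitle

\section{Introduction}

A trader who sells a large position depresses the price at which it is sold. The problem of scheduling sales in the presence of this market impact (MI) goes back to \cite{AC,BL}. Kato \cite{Kato} obtained a continuous-time model with convex permanent MI as a limit of discrete-time models. Ishitani and Kato \cite{IK} multiplied the MI of each trade by an i.i.d.\ random factor. They proved that the value functions still converge, and that the noise survives in the limit as a subordinator. In \cite{IK2}, this theorem is used to justify computing the continuous-time value from a discrete model.

These convergence theorems contain no error estimate, and we know of none for this model, even with deterministic MI. For diffusions with a compact control set and bounded Lipschitz coefficients, Krylov \cite{Krylov} proved that piecewise constant policies give an error of order $n^{-1/6}$, and Jakobsen, Picarelli and Reisinger \cite{JPR} improved this to $n^{-1/4}$. Those results do not apply here, because the selling speed is unbounded and also controls the size of the jumps. For recent quantitative results in other models, see \cite{Zhong} on holding actions fixed in jump control, and \cite{NV} on tracking problems and optimal execution.

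In this paper, we determine how far the theorem of \cite{IK} can be made quantitative. Under the assumptions of \cite{IK} alone there is no rate. Now suppose that the subordinator has positive drift, that its jump part has Laplace exponent $O(\lambda^\alpha)$ with $\alpha<1$, and that the utility is Lipschitz in cash and price. We give two examples, with errors of order at least $n^{-1/3}$ and $n^{-(1-\alpha)/(2-\alpha)}$. The first needs no noise in MI. We then prove that no convex MI function does worse than the larger of the two, apart from the error with which the MI function itself is approximated. Thus noise in MI affects the worst-case rate exactly when $\alpha>1/2$.

The upper bound needs a new way of discretizing a strategy. In \cite{IK} the speed is averaged over each period. By convexity this lowers the drift part of MI, but it can enlarge the jumps. We instead sort small orders by speed and merge those of similar speed, however far apart they are in time.

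Section \ref{sec:model} describes the model and states the results. Section \ref{sec:proofs} gives the proofs, and Section \ref{sec:end} lists what remains open.

\section{The Model and Main Results}\label{sec:model}

We recall the model of \cite{IK}, with time horizon $1$. Fix $\Phi_0>0$, initial cash $w$, holdings $\varphi\in[0,\Phi_0]$ and price $s>0$. Let $B$ be a Brownian motion, and let $b,\sigma$ be bounded Lipschitz functions. Between trades the log-price satisfies
\begin{equation}\label{sde}
dX_t=\sigma(X_t)dB_t+b(X_t)dt .
\end{equation}
In the $n$th model the trader sells $\psi_l\ge0$ shares at time $l/n$ for $0\le l<n$, with $\sum_l\psi_l\le\varphi$. This sale multiplies the price by $\exp(-c^n_lg_n(\psi_l))$ and is paid at the reduced price. Here $g_n$ is non-decreasing and $C^1$ with $g_n(0)=0$. The variables $(c^n_l)_l$ are positive, i.i.d.\ and independent of $B$. The amount $\psi_l$ is a measurable function of $(B_t)_{t\le l/n}$ and $c^n_0,\dots,c^n_{l-1}$.

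Let $\mathcal C$ be the set of non-negative, non-decreasing, continuous functions of polynomial growth on $\mathbb R\times[0,\Phi_0]\times[0,\infty)$. For $u\in\mathcal C$, let $V^n(u)$ be the supremum of the expected utility of terminal cash, holdings and price. The assumptions of \cite{IK} are the following.
\begin{itemize}
\item[{[A]}] $\varepsilon_n:=\sup_{\psi\in[0,\Phi_0]}|g_n'(\psi)-h(n\psi)|\to0$ for a continuous non-decreasing function $h\ge0$.
\item[{[B1]}] $\gamma_n:=\operatorname{ess\,inf}c^n_0>0$, and $h(x/\gamma_n)/n\to0$ for each $x\ge0$.
\item[{[B2]}] The law $\mu_n$ of $(c^n_0+\dots+c^n_{n-1})/n$ has a weak limit $\mu$.
\item[{[B3]}] $\mu_n=\mu*p_n$ with $p_n$ infinitely divisible. Either $\int x^2dp_n=O(n^{-3})$, or $\int x\,dp_n=O(1/n)$ and $p_n$ is carried by $[-K_n,\infty)$ or $(-\infty,K_n]$ with $K_n=O(1/n)$.
\item[{[C]}] The L\'evy measure $\nu$ of $\mu$ satisfies $\int(z+z^2)\nu(dz)<\infty$.
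\end{itemize}
Let $L_t=\gamma t+J_t$ be a subordinator independent of $B$ with $L_1\sim\mu$. Here $\gamma\ge0$ is its drift and $J$ is its jump part, so that
\[
\E[e^{-\lambda J_t}]=e^{-t\Psi(\lambda)},\qquad \Psi(\lambda)=\int(1-e^{-\lambda z})\nu(dz).
\]
The function $\Psi$ is concave, and $\Psi(\lambda)/\lambda$ decreases from $\int z\,\nu(dz)$ to $0$.

Put $g(\zeta)=\int_0^\zeta h(x)dx$. The continuous-time value $V(u)$ is the supremum of $\E[u(W_1,\varphi_1,e^{X_1})]$ over bounded, adapted, caglad speeds $\zeta\ge0$ with $\int_0^1\zeta_tdt\le\varphi$, where
\[
dW_t=\zeta_te^{X_t}dt,\quad d\varphi_t=-\zeta_tdt,\quad dX_t=\sigma(X_t)dB_t+b(X_t)dt-g(\zeta_t)dL_t .
\]

We use two results of \cite{IK}, both valid under the above assumptions. The first is Theorem 2.3 there: $V^n(u)\to V(u)$ for every $u\in\mathcal C$. The second, from the beginning of Section 3.2 there, is that one can realize the noise as
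\begin{equation}\label{coupling}
c^n_l=n(L_{(l+1)/n}-L_{l/n})+\delta^n_l,\qquad \E|\delta^n_l|=O(1/n),
\end{equation}
with $(\delta^n_l)_l$ i.i.d.\ and independent of $(B,L)$.

The \emph{canonical} models are those with
\[
g_n(\psi)=g(n\psi)/n,\qquad c^n_l=n(L_{(l+1)/n}-L_{l/n}).
\]
If $\gamma>0$ and [C] holds, they satisfy all the assumptions, with $\varepsilon_n=0$ and $\mu_n=\mu$.

Let $\mathcal C_1$ be the set of $u\in\mathcal C$ such that $|u(x,y,z)-u(x',y,z')|\le|x-x'|+|z-z'|$ for all arguments. The worst-case error is
\[
\mathcal E_n=\sup_{u\in\mathcal C_1}|V^n(u)-V(u)| .
\]
We write $u_{\rm RN}(x,y,z)=x^+$. This function belongs to $\mathcal C_1$ and describes a risk-neutral trader when $w\ge0$.

Our examples use the Black--Scholes market
\begin{equation}\label{BS}
\sigma\equiv1,\qquad b\equiv-\tfrac12,\qquad \Phi_0=1,\qquad (w,\varphi,s)=(0,1,1).
\end{equation}

\begin{theorem}\label{thm:lower}
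Assume \eqref{BS}, $g(\zeta)=\zeta$, $\gamma=1$ and {\rm[C]}, and consider the canonical models. There are $\kappa>0$ and $u_*\in\mathcal C_1$ such that the following hold for all large $n$.
\begin{itemize}
\item[(i)] $V(u_{\rm RN})-V^n(u_{\rm RN})\ge\kappa d_n$, where $d_n=\inf_{\lambda>0}\{\lambda/n+\Psi(\lambda)/\lambda\}$.
\item[(ii)] $\mathcal E_n\ge\kappa n^{-1/3}$ and $V(u_*)-V^n(u_*)\ge\kappa n^{-1/3}(\log n)^{-2}$.
\end{itemize}
\end{theorem}

For the matching upper bound, we introduce a condition indexed by $\alpha\in[0,1)$.
\begin{itemize}
\item[{[J$_\alpha$]}] $\Psi(\lambda)=O(\lambda^\alpha)$ as $\lambda\to\infty$.
\end{itemize}
It holds whenever $\alpha$ exceeds the Blumenthal--Getoor index of $J$. Set
\[
\theta(\alpha)=\min\Big\{\frac13,\ \frac{1-\alpha}{2-\alpha}\Big\}.
\]

\begin{theorem}\label{thm:upper}
Let $b,\sigma$ be any bounded Lipschitz functions. Assume {\rm[A]}, {\rm[B1]--[B3]}, {\rm[C]}, {\rm[J$_\alpha$]}, $\gamma>0$ and $g\not\equiv0$. Then there is $C<\infty$ such that, for all large $n$,
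\[
\mathcal E_n\le C\big(n^{-\theta(\alpha)}+\varepsilon_n\big).
\]
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:lower}, the following hold.
\begin{itemize}
\item[(i)] Under {\rm[J$_{1/2}$]}, we have $\mathcal E_n\asymp n^{-1/3}$.
\item[(ii)] If $\Psi(\lambda)\asymp\lambda^\alpha$ at infinity with $1/2\le\alpha<1$, then $\mathcal E_n\asymp n^{-(1-\alpha)/(2-\alpha)}$, and $u_{\rm RN}$ attains this order.
\item[(iii)] For every positive sequence $e_n\to0$, there is a measure $\nu$ satisfying {\rm[C]} for which $(V(u_{\rm RN})-V^n(u_{\rm RN}))/e_n\to\infty$.
\end{itemize}
\end{corollary}

Part (i) includes deterministic MI as in \cite{Kato} and the Gamma noise of \cite{IK2}. Part (ii) includes $\nu(dz)=z^{-1-\alpha}1_{(0,1]}(z)dz$.

Our last example satisfies [J$_{1/2}$]. With $q>4/3$, it shows that the assumption $\gamma>0$ cannot be removed from Theorem \ref{thm:upper}.

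\begin{theorem}\label{thm:zero}
Assume \eqref{BS}. Let $\gamma=0$, $\nu(dz)=z^{-3/2}1_{(0,1]}(z)dz$ and $g(\zeta)=\zeta^q$ with $1<q<2$. Take $g_n(\psi)=g(n\psi)/n$ and $c^n_l=1/n+n(L_{(l+1)/n}-L_{l/n})$. Then {\rm[A]}, {\rm[B1]--[B3]} and {\rm[C]} hold with $\varepsilon_n=0$, and for some $\kappa>0$,
\[
V(u_{\rm RN})-V^n(u_{\rm RN})\ge\kappa n^{-(1-q/2)} .
\]
\end{theorem}

\begin{remark}
The exponent $\theta(\alpha)$ has a simple heuristic explanation. With linear MI, the continuous-time trader can sell almost instantly. A discrete trader who imitates this at speed $\lambda$ loses $\lambda/n$ because each order is paid at the reduced price. The jumps cost a further $\Psi(\lambda)/\lambda$. Finally, the sale takes time $1/\lambda$, during which the price moves by $\lambda^{-1/2}$. The minimum of $\lambda/n+\lambda^{\alpha-1}+\lambda^{-1/2}$ has order $n^{-\theta(\alpha)}$.
\end{remark}

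\begin{remark}
Several ingredients come from earlier work. Lemma \ref{lem:stab} is a quantitative, multiplicative variant of Lemma 3.3 in \cite{IK}. The utilities in Theorem \ref{thm:lower}(ii) are built from two quantities that are conserved by instantaneous sales under linear MI; compare Theorem 3.2 in \cite{IK2}. In the proof of Theorem \ref{thm:upper}, the use of one stack of noise for each class of actions is borrowed from bandit theory \cite{LS}. Carrying unexecuted orders forward is in the spirit of sum-up rounding \cite{SBD}.
\end{remark}

\section{Proofs}\label{sec:proofs}

The positive constants $C$ and $\kappa$ may change from line to line. They depend on the model and the initial state, but not on the mesh, the strategy or $u\in\mathcal C_1$.

\subsection{Preliminaries}

Let $\mathcal H_t$ be generated by $(B_r)_{r\le t}$ and a family of variables independent of $B$, which contains all the noise in MI. We use this filtration only for estimates, and check admissibility separately.

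A \emph{schedule} with horizon $T\le2$ is a list of boundedly many orders $(r_l,\psi_l,I_l)$. The dates $r_0\le r_1\le\cdots$ are stopping times with values in a fixed finite subset of $[0,T]$, except that $r_l=\infty$ if order $l$ is never placed. The volumes $\psi_l\ge0$ and impacts $I_l\ge0$ are $\mathcal H_{r_l}$-measurable, and $\sum_l\psi_l\le\varphi$. Put
\[
Y(t)=\sum_{r_l\le t}\psi_l,\qquad Q(t)=\exp\Big(-\sum_{r_l\le t}I_l\Big).
\]
The price is $S=QZ$, where $Z(0)=s$ and
\[
dZ=Z\,\sigma(\log S)\,dB+Z\,\beta(\log S)\,dt,\qquad \beta=b+\sigma^2/2 .
\]
The terminal cash is $W=w+\int_{[0,T]}S\,dY$, and the \emph{payoff} is
\[
\mathcal U=\E[u(W,\varphi-Y(T),S(T))].
\]
Each discrete strategy defines a schedule. Primes will refer to a second schedule, and a star denotes the running supremum of the absolute value.

We use three standard facts. First, since $b$ and $\sigma$ are bounded, $\E[Z^*(T)^2]\le C$, and
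\begin{equation}\label{mom}
\E[Z^*(T)\mid\mathcal H_r]\le CZ^*(r),\qquad \E\big[|Z(r')-Z(r)|\bigm|\mathcal H_r\big]\le C\sqrt\tau\,Z(r)
\end{equation}
for stopping times $r\le r'\le(r+\tau)\wedge T$.

Second, solutions of \eqref{sde} do not cross. Hence increasing the impacts $I_l$, with the dates and volumes unchanged, lowers the price at all times and lowers the payoff. We call this the \emph{comparison principle}.

Third, a discrete value is unchanged if the trader may use private random variables independent of the market. Indeed, freezing them gives an ordinary strategy, and Fubini's theorem applies. In particular, after observing $c^n_l$ the trader may sample further variables from any prescribed conditional law given $c^n_l$.

\begin{lemma}\label{lem:stab}
For two schedules with horizon $T$, let $\Delta=Z|Q-Q'|$ and $\|\Delta\|=(\int_0^T\Delta^2dt)^{1/2}$. Then
\[
\E\Big[\sup_{t\le T}Q'(t)|Z(t)-Z'(t)|\Big]\le C\E\|\Delta\| .
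\]
\end{lemma}

\begin{proof}
Put $\Theta=Q'(Z-Z')$ and $\Lambda=\int Q'_-\,d(Z-Z')$. Integration by parts gives
\[
Z(t)-Z'(t)=\Lambda(t)/Q'(t)-\int_{(0,t]}\Lambda\,d(1/Q').
\]
Since $1/Q'$ is non-decreasing, $\Theta^*\le2\Lambda^*$.

For $f\in\{\sigma,\beta\}$, the function $\hat f(x)=xf(\log x)$ is Lipschitz. Also $|S-S'|\le\Delta+|\Theta|$. Hence the coefficients of $\Lambda$, namely
\[
Q'Zf(\log S)-Q'Z'f(\log S')=(Q'-Q)Zf(\log S)+\hat f(S)-\hat f(S'),
\]
are bounded by $C(\Delta+|\Theta|)$. By the Burkholder--Davis--Gundy and Young inequalities,
\begin{align*}
\E[\Theta^*(t)]&\le C\E\|\Delta\|+C\E\Big[\Big(\Theta^*(t)\int_0^t|\Theta|\,dr\Big)^{1/2}\Big]\\
&\le C\E\|\Delta\|+\tfrac12\E[\Theta^*(t)]+C\int_0^t\E[\Theta^*(r)]\,dr .
\end{align*}
All terms are finite, so the Gronwall inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:pert}
In the setting of Lemma \ref{lem:stab}, suppose that $0\le Y-Y'\le\delta$ and
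\begin{equation}\label{norm}
\mathcal N(\Delta):=\E\Big[\|\Delta\|+\Delta(T)+\int_{[0,T]}\Delta\,dY'\Big]\le\delta
\end{equation}
for a constant $\delta$. Then $\mathcal U\le\mathcal U'+C\delta$.
\end{lemma}

\begin{proof}
Summation by parts gives
\begin{align*}
W-W'={}&S(T)(Y-Y')(T)-\int_{(0,T]}(Y-Y')_-\,(Q_-\,dZ+Z\,dQ)\\
&+\int_{[0,T]}(S-S')\,dY' .
\end{align*}
The first line has $L^1$ norm at most $C\delta$, because $Q$ is monotone with values in $[0,1]$. The second line and $S(T)-S'(T)$ obey the same bound, by $|S-S'|\le\Delta+|\Theta|$ and Lemma \ref{lem:stab}. The claim follows since $\varphi-Y'(T)\ge\varphi-Y(T)$ and $u\in\mathcal C_1$.
\end{proof}

\begin{lemma}\label{lem:delay}
Take a schedule with horizon $T$, and let $T\le T'\le(T+\tau)\wedge2$. Let $t_0<t_1<\cdots$ be deterministic, with $r_l\le t_l\le(r_l+\tau)\wedge T'$ whenever order $l$ is placed. Then the schedule $(t_l,\psi_l,I_l)$ with horizon $T'$ satisfies $\mathcal U\le\mathcal U'+C\sqrt\tau$.
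\end{lemma}

\begin{proof}
Extend the first schedule to $T'$ without further orders, and let $Q=1$ at negative times. Then $Q(t)\le Q'(t)\le Q(t-\tau)$, so $\int_0^{T'}|Q-Q'|^2dt\le\tau$. Lemma \ref{lem:stab}, with the schedules interchanged, yields $\E[\sup Q|Z-Z'|]\le C\sqrt\tau$.

Since $Q'(t_l)=e^{-I_0-\dots-I_l}\ge Q(r_l)$, we have
\[
W-W'\le\varphi\sup Q|Z-Z'|+\sum_l\psi_l|Z'(r_l)-Z'(t_l)| .
\]
By \eqref{mom}, the right side has expectation at most $C\sqrt\tau$. Since $Q'(T')=Q(T)$, the same argument bounds $\E|S(T)-S'(T')|$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:zero}}

Under \eqref{BS}, we have $Z(t)=e^{B_t-t/2}$ for every strategy. Let $(W_l,\varphi_l,S_l)$ be the state just before order $l$, with $l=n$ for the terminal state.

Define $\ell$ by $e^{-\ell(\psi)}=\E[e^{-c^n_0g_n(\psi)}]$. In both theorems we will have $0\le\ell(\psi)\le C\psi$. Then $(S_l)_l$ is a supermartingale and $(S_le^{-C\varphi_l})_l$ is a submartingale. Therefore, for non-negative adapted $(y_l)_l$,
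\begin{equation}\label{super}
\E\Big[\sum_lS_ly_l\Big]\ge\E\Big[S_n\sum_ly_l\Big],\qquad \E[S_n]\ge\kappa .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
In continuous time, sell at speed $1/\delta$ during $(1-\delta,1]$. The total impact of the jumps has the law of $J_\delta/\delta$. It tends to $0$ in probability as $\delta\to0$, because $\delta\Psi(1/\delta)\to0$. Hence the terminal state converges in probability to
\begin{equation}\label{block}
\big((1-e^{-1})Z(1),\ 0,\ e^{-1}Z(1)\big).
\end{equation}
Cash and price are dominated by $Z^*(1)$, so $V(u_{\rm RN})\ge1-e^{-1}$.

In discrete time, $\ell(\psi)=\psi+\Psi(n\psi)/n\le C\psi$. Let
\[
G_l=W_l+S_l(1-e^{-\varphi_l}),\qquad G_0=1-e^{-1}.
\]
The conditional mean of $G_l-G_{l+1}$, given the information before order $l$, is
\begin{equation}\label{drop}
S_l\Big\{1-(1+\psi_l)e^{-\psi_l}+e^{-\psi_l}\big(1-e^{-\Psi(n\psi_l)/n}\big)\big(\psi_l+1-e^{-(\varphi_l-\psi_l)}\big)\Big\}.
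\end{equation}
For $0\le\psi\le y\le1$, we have $1-(1+\psi)e^{-\psi}\ge\psi^2/(2e)$ and $\psi+1-e^{-(y-\psi)}\ge y/2$. So \eqref{drop} is at least
\[
\kappa S_l\varphi_l\big(\psi_l^2+\Psi(n\psi_l)/n\big)\ge\kappa d_nS_l\varphi_l\psi_l .
\]
We sum over $l$ and use \eqref{super} and the boundedness of $d_n$ to get
\[
1-e^{-1}-\E[W_n]\ge\kappa d_n\E\Big[S_n\Big(\varphi_n+\sum_l\varphi_l\psi_l\Big)\Big].
\]
Since $\sum_l\varphi_l\psi_l\ge(1-\varphi_n^2)/2$, the inner bracket is at least $1/2$. The second part of \eqref{super} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
Let $f$ be $\frac16$-Lipschitz and vanish outside $[1,2]$. Define
\[
u_f(x,y,z)=x^++z(1-e^{-y})+y\,f(ze^{1-y}).
\]
We have $ye^{-y}\le1-e^{-y}$ and $|f(a)|\le a/6$. Hence, almost everywhere,
\[
|\partial_zu_f-(1-e^{-y})|\le\tfrac e6(1-e^{-y}),\qquad \partial_yu_f\ge ze^{1-y}\big(e^{-1}-\tfrac13\big)\ge0 .
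\]
In particular $0\le\partial_zu_f\le1$. Since also $u_f(x,y,0)\ge0$, we get $u_f\in\mathcal C_1$.

The value of $u_f$ is $(1-e^{-1})Z(1)$ at the state \eqref{block}, and $(1-e^{-1})Z(1)+f(Z(1))$ at $(0,1,Z(1))$. Carry out the fast sale from part (i) only on $\{f(Z(1-\delta))<0\}$, and let $\delta\to0$. This gives
\[
V(u_f)\ge1-e^{-1}+\E[f^+(Z(1))].
\]

Now take a discrete strategy. By the comparison principle, replacing its impacts by $I_l=\psi_l$ can only raise its payoff. After this replacement $S_l=Z(l/n)e^{\varphi_l-1}$, the terminal utility is $G_n+\varphi_nf(Z(1))$, and \eqref{drop} holds with $\Psi=0$. So the payoff is at most $V(u_f)-\E[\mathcal R]$, where
\[
\mathcal R=\frac1{2e^2}\sum_lZ(l/n)\psi_l^2+(1-\varphi_n)f^+(Z(1))+\varphi_nf^-(Z(1))\ge0 .
\]

Let $\epsilon\in[n^{-1/3},2n^{-1/3}]$. Let $\mathcal I\subset[1,2]$ be an interval with left end $a_0$ whose length $|\mathcal I|$ is a positive integer multiple of $2\pi\epsilon$. Suppose that
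\begin{equation}\label{wave}
f(a)=\frac\epsilon6\sin\frac{a-a_0}\epsilon,\qquad a\in\mathcal I .
\end{equation}
We claim that, for large $n$,
\begin{equation}\label{regret}
\E[\mathcal R]\ge\kappa|\mathcal I|\,n^{-1/3}.
\end{equation}

Put $k=\lceil n^{1/3}\rceil$, so that $\sqrt{k/n}\asymp\epsilon$, and define
\[
A_\pm=\Big\{\pm f(Z(1))\ge\frac\epsilon{12},\ \ \min_{1-k/n\le t\le1}Z(t)\ge\frac12\Big\}.
\]
The event $\{Z(1-k/n)\in\mathcal I\}$ has probability at least $\kappa|\mathcal I|$. On this event, condition on the information before order $n-k$. For each sign, the period of \eqref{wave} that contains $Z(1-k/n)$ has a subinterval of length $2\pi\epsilon/3$ on which $\pm f\ge\epsilon/12$. The conditional density of $Z(1)$ on that period is at least $\kappa/\epsilon$. By Doob's inequality, the condition on the minimum fails with conditional probability $O(k/n)$. Thus both $A_+$ and $A_-$ have conditional probability at least $\kappa$.

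If $\varphi_{n-k}\le1/2$, then $\mathcal R\ge\epsilon/24$ on $A_+$. If $\varphi_{n-k}>1/2$, we use $A_-$ instead. On that event, $\mathcal R\ge\epsilon/48$ when $\varphi_n\ge1/4$. When $\varphi_n<1/4$, the last $k$ orders sell at least $1/4$, so their squares sum to at least $1/(16k)$ and $\mathcal R\ge\kappa/k$. This proves \eqref{regret}.

For the first assertion, take $\epsilon=n^{-1/3}$, $|\mathcal I|\ge1/2$ and $f=0$ outside $\mathcal I$. For the second, choose disjoint intervals $\mathcal I_j\subset[1,2]$ for all large $j$, with $|\mathcal I_j|\in[j^{-2}/4,j^{-2}/2]$ an integer multiple of $2\pi2^{-j}$. Define $f$ on $\mathcal I_j$ by \eqref{wave} with $\epsilon=2^{-j}$, and let $f=0$ elsewhere. This function is $\frac16$-Lipschitz. Take $u_*=u_f$, and apply \eqref{regret} with $2^{-j}\in[n^{-1/3},2n^{-1/3}]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
Condition [B1] holds because $\gamma_n\ge1/n$ and $h(nx)/n=qx^{q-1}n^{q-2}$. Conditions [B2] and [B3] hold with $p_n$ the point mass at $1/n$. Conditions [A] and [C] are immediate.

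We have $\Psi(\lambda)\asymp\lambda\wedge\sqrt\lambda$, so $\delta\Psi(\delta^{-q})\to0$. Selling at speed $1/\delta$ as before gives $V(u_{\rm RN})\ge1$.

In discrete time,
\[
\ell(\psi)=(n\psi)^q/n^2+\Psi((n\psi)^q)/n\le C\psi .
\]
Call an order large if $\psi\ge1/(2n)$. For such an order $\ell(\psi)\ge\kappa n^{q/2-1}\psi$. The conditional mean decrease of $W_l+S_l\varphi_l$ is $S_l\varphi_l(1-e^{-\ell(\psi_l)})$. Hence \eqref{super} gives
\[
1-\E[W_n]\ge\kappa n^{q/2-1}\E\Big[S_n\Big(\varphi_n+\sum_{l\ \rm large}\varphi_l\psi_l\Big)\Big].
\]
The large orders have total volume $v\ge1/2-\varphi_n$, and the last sum is at least $v^2/2$. So the inner bracket is at least $1/32$, and \eqref{super} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Fix $u\in\mathcal C_1$ and drop it from the notation. Let $U^n_k$ be the value of the canonical model with mesh $1/n$, $k$ trading dates and horizon $k/n$. Write $U^n=U^n_n$. Since $\gamma>0$, Theorem 2.3 in \cite{IK} gives $U^n\to V$. Theorem \ref{thm:upper} is the combination of the next three propositions, which are stated under its assumptions.

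\begin{proposition}\label{p1}
$|V^n-U^n|\le C(\varepsilon_n+1/n)$.
\end{proposition}

\begin{proposition}\label{p2}
$U^n\le V+Cn^{-1/2}$.
\end{proposition}

\begin{proposition}\label{p3}
$V\le U^k+Ck^{-\theta(\alpha)}$ for all large $k$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{p1}]
Write \eqref{coupling} as $c_l=\bar c_l+\delta_l$, where $\bar c_l\ge\gamma$. Neither value changes if the trader learns both $\bar c_l$ and $\delta_l$ after order $l$, since the missing variable can be sampled privately. We may therefore use one strategy in both models.

Put $x_l=g(n\psi_l)/n$, $A_l=e^{-\bar c_lx_l}$ and $A_l'=e^{-c_lg_n(\psi_l)}$. We have $|g_n(\psi_l)-x_l|\le\varepsilon_n\psi_l$. Together with the concavity of $c\mapsto1-e^{-cx_l}$, this gives
\[
|A_l-A'_l|\le\varepsilon_nc_l\psi_l+\gamma^{-1}|\delta_l|(1-A_l).
\]
Let $y_l=A_0\cdots A_{l-1}(1-A_l)$, so that $\sum_ly_l\le1$. Telescoping the products, we get
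\[
\sup|Q-Q'|\le\sum_l\big(\varepsilon_nc_l\psi_l+\gamma^{-1}|\delta_l|y_l\big).
\]

Let $Z$ belong to either schedule. Multiply the last inequality by $Z^*(1)$ and take expectations. By \eqref{mom}, we may replace $Z^*(1)$ by $CZ^*(l/n)$ in the $l$th term. Now $c_l$ is independent of $Z^*(l/n)\psi_l$ and has bounded mean, while $\delta_l$ is independent of $Z^*(l/n)y_l$. Therefore
\[
\E\big[Z^*(1)\sup|Q-Q'|\big]\le C(\varepsilon_n+1/n).
\]
Apply Lemma \ref{lem:pert} in both directions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Let $N=Mn$ with $M\in\mathbb N$, and take a strategy for $U^n$. Split order $l$ into $M$ orders dated $l/n$, with volumes $\psi_l/M$ and impacts
\[
g(n\psi_l)(L_{(i+1)/N}-L_{i/N}),\qquad lM\le i<(l+1)M .
\]
This leaves $Q$ and $Y$ unchanged. Moving these orders to the dates $i/N$ gives an admissible strategy for $U^N$. Lemma \ref{lem:delay} yields $U^n\le U^N+Cn^{-1/2}$, and we let $M\to\infty$.
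\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
If $\alpha<1/2$, then [J$_{1/2}$] also holds and gives the same exponent. So assume $\alpha\ge1/2$, and write $\theta=(1-\alpha)/(2-\alpha)\le1/3$. Set
\[
C_0=\Phi_0+4,\quad n=k-\lceil C_0k^\theta\rceil,\quad \rho=n^{-\theta},\quad R=n\rho,\quad \tau=k/n-1 .
\]
For large $k$ we have $k\le2n$ and
\begin{equation}\label{par}
R^{\alpha-1}=\rho,\qquad C_0/R\le\tau\le C/R\le C\rho^2 .
\end{equation}

Let $N=Mn$, and fix a strategy $(\psi_i)_{i<N}$ for $U^N$. We call it the \emph{fine} strategy, and $Q,Y,Z$ refer to its schedule. Its $i$th order has impact $\bar g_i(\gamma/N+\xi_i)$, where $\bar g_i=g(N\psi_i)$ and $\xi_i\sim J_{1/N}$. Write $Q_i=Q(i/N)$ and $Y_i=Y(i/N)$, with $Q_{-1}=1$ and $Y_{-1}=0$. In Steps 1--6 we show that the fine payoff is at most $U^n_k+C\rho$, with $C$ independent of $M$.

\smallskip
\emph{Step 1: Bins and stacks.}
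Let $m=\lfloor1/\rho\rfloor$, and assign order $i$ to the bin
\[
j(i)=\big\lfloor(1+\bar g_i)^{\alpha-1}/\rho\big\rfloor\in\{0,\dots,m\}.
\]
Bin $0$ receives exactly the orders with $1+\bar g_i>R$. For $1\le j\le m$, define $\lambda_j\ge0$ by
\[
1+\lambda_j=(j\rho)^{-1/(1-\alpha)}=Rj^{-1/(1-\alpha)}\le Rj^{-2}.
\]
If $j(i)=j\ge1$, then $0\le\lambda_j-\bar g_i\le C(1+\bar g_i)/j$. Concavity, [C] and [J$_\alpha$] give $\Psi'(\lambda)\le C(1+\lambda)^{\alpha-1}$, so $\Psi'(\bar g_i)\le Cj\rho$. Consequently
\begin{equation}\label{cell}
\bar g_i\le\lambda_j,\qquad 1+\lambda_j\le C(1+\bar g_i),\qquad \Psi(\lambda_j)-\Psi(\bar g_i)\le C\rho(1+\bar g_i).
\end{equation}
Moreover,
\begin{equation}\label{sums}
\Psi(\lambda_j)\le Cj\rho(1+\lambda_j),\qquad \sum_{j=1}^m\frac{1+\lambda_j}n\le C\rho,\qquad \sum_{j=1}^m\frac{j\rho\,\Psi(\lambda_j)}n\le C\rho^2 .
\end{equation}
The first bound restates $\Psi(\lambda_j)\le C(1+\lambda_j)^\alpha$. The other two then follow from $1+\lambda_j\le Rj^{-2}$ and $m\le1/\rho$.

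Take i.i.d.\ variables $\xi_{j,p}\sim J_{1/N}$, for $0\le j\le m$ and $p\ge1$, independent of $B$. We realize the fine model by letting the $p$th order assigned to bin $j$ use the noise $\xi_{j,p}$. Let $\mathcal G_i$ be generated by the whole path of $B$ and by $\xi_0,\dots,\xi_i$. Since $j(i)$ is $\mathcal G_{i-1}$-measurable, induction on $i$ shows that
\begin{equation}\label{fresh}
\text{given $\mathcal G_i$, the unused entries of the stacks are i.i.d.\ copies of $J_{1/N}$.}
\end{equation}
In particular, the fine model has the correct law. For $j\ge1$, we cut the stack $(\xi_{j,p})_p$ into consecutive \emph{blocks} of length $M$, numbered from $0$. Let $\Xi_{j,a}$ be the sum of block $a$.

\smallskip
\emph{Step 2: Batches.}
After fine order $i$ is executed, put it into bin $j(i)$. If this bin now holds $M$ orders, empty it. Next, if
\begin{equation}\label{cross}
\lfloor(Y_i-Q_i)/\rho\rfloor\ne\lfloor(Y_{i-1}-Q_{i-1})/\rho\rfloor
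\end{equation}
and bin $0$ is not empty, empty bin $0$. The orders removed in one emptying form a \emph{batch}, which is \emph{short} if it has fewer than $M$ orders. Short batches come only from bin $0$. Since $Y-Q$ is non-decreasing, there are at most $(\Phi_0+1)/\rho+1$ of them.

List the batches $\mathcal B_0,\mathcal B_1,\dots$ in order of creation. Let $r_l$ be the date at which $\mathcal B_l$ is created, and let $v_l$ be its total volume. Convexity and $g(0)=0$ imply
\begin{equation}\label{jensen}
g(nv_l)\le\frac1M\sum_{i\in\mathcal B_l}\bar g_i .
\end{equation}

If $\mathcal B_l$ is the $a$th batch from a bin $j\ge1$, where $a=1,2,\dots$, attach block $a$ of stack $j$ to it and set $\eta_l=\Xi_{j,a}$. This is the noise of the \emph{next} $M$ fine orders in that bin, so it is still unused when the batch is created. If $\mathcal B_l$ comes from bin $0$, let $\eta_l$ be a new independent copy of $J_{1/n}$. Let $\mathcal U_1$ be the payoff, with horizon $1$, of the schedule
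\begin{equation}\label{batched}
\big(r_l,\ v_l,\ g(nv_l)(\gamma/n+\eta_l)\big)_l .
\end{equation}

\smallskip
\emph{Step 3: Trading the batches with mesh $1/n$.}
Put $t_l=(l+m+1)/n$, and suppose that $r_l=i/N$. Just before order $i$, the $i$ earlier orders lie in at most $l$ batches and $m+1$ bins. Hence $i\le(l+m+1)M$. Counting the full and short batches gives $l+1\le(i+1)/M+(\Phi_0+1)/\rho+1$. These two bounds yield
\[
r_l\le t_l\le r_l+C_0/R\le r_l+\tau<k/n .
\]

A trader in the model $U^n_k$ can now proceed as follows. She privately draws stack $0$ and block $0$ of every other stack, and simulates the fine strategy along the observed path of $B$. At time $t_l$ she runs the simulation until $\mathcal B_l$ is created, and sells $v_l$. If $\mathcal B_l$ is not created by time $t_l$, it never will be, and she sells nothing. After the sale she observes the market noise, which she writes as $\gamma+n\eta_l$. If the batch came from a bin $j\ge1$, she samples the attached block from the law of $M$ independent copies of $J_{1/N}$ conditioned to have sum $\eta_l$.

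To create $\mathcal B_l$, the simulation needs only $B$ up to time $r_l\le t_l$, the private draws, and the blocks attached to earlier batches. So this is an admissible randomized strategy. Given $B$ and all variables revealed earlier, each new block, or each new $\eta_l$ for bin $0$, has the same law as in Steps 1 and 2. Her orders and $B$ therefore have the same joint law as \eqref{batched} and $B$, with $r_l$ replaced by $t_l$. Lemma \ref{lem:delay} and \eqref{par} give
\begin{equation}\label{U1}
\mathcal U_1\le U^n_k+C\rho .
\end{equation}

\smallskip
\emph{Step 4: A less favourable schedule.}
We increase the impacts in \eqref{batched} in three ways.
\begin{itemize}
\item[(a)] Replace $\gamma g(nv_l)/n$ by $\gamma\sum_{i\in\mathcal B_l}\bar g_i/N$.
\item[(b)] For a batch from a bin $j\ge1$, replace $g(nv_l)\eta_l$ by $\lambda_j\eta_l$.
\item[(c)] Add orders of volume zero, with impact $\sum_{j\ge1}\lambda_j\Xi_{j,0}$ at time $0$, and with impact $\bar g_i\xi_i$ at time $i/N$ whenever $j(i)=0$.
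\end{itemize}
The first two are increases by \eqref{jensen} and \eqref{cell}. Let $Q',Y',\mathcal U'$ refer to the new schedule. The comparison principle gives $\mathcal U'\le\mathcal U_1$.

By construction,
\[
Q'=Q\exp\Big(D-F-\sum_{j=1}^mH_j\Big),
\]
where the non-negative step processes $D$, $F$ and $H_j$ are defined as follows. The process $D(t)$ is the sum of $\gamma\bar g_i/N$ over the orders still in the bins at time $t$. The process $H_j(t)$ is $\lambda_j$ times the sum of the unused entries in the current block of stack $j$. Here the current block is the last one attached, or block $0$ if none has been attached. Finally,
\[
F(t)=\sum_{i/N\le t,\ j(i)\ge1}(\lambda_{j(i)}-\bar g_i)\xi_i+\sum_{r_l\le t,\ \mathcal B_l\text{ from bin }0}g(nv_l)\eta_l .
\]
With $\chi_j=1-e^{-H_j}$, it follows that
\begin{equation}\label{three}
\Delta=Z|Q-Q'|\le ZQ(e^D-1)+ZQ(1-e^{-F})+ZQ\sum_{j=1}^m\chi_j .
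\end{equation}
Call the three terms $\Delta_D$, $\Delta_F$ and $\Delta_H$. We will bound the functional $\mathcal N$ of \eqref{norm} by $C\rho$ for each of them.

Since $g$ is convex and not identically zero, $\zeta\le C(1+g(\zeta))$. Each bin holds fewer than $M$ orders. So by \eqref{cell} and \eqref{sums}, the orders waiting in bins $1,\dots,m$ have total volume at most $C\rho$, and they contribute at most $C\rho$ to $D$.

Suppose that bin $0$ is not empty after step $i$, and let $i_0$ be its oldest order. Then \eqref{cross} failed at steps $i_0,\dots,i$, so
\[
(Y_i-Y_{i_0-1})+(Q_{i_0-1}-Q_i)<\rho .
\]
Hence the volume in bin $0$ is less than $\rho$. Its contribution $D^0$ to $D$ satisfies $Q_ie^{D^0}\le Q_{i_0-1}\le Q_i+\rho$. Thus $Q(e^D-1)\le(Q+\rho)e^{C\rho}-Q\le C\rho$, and we conclude that
\begin{equation}\label{D}
0\le Y-Y'\le C\rho,\qquad \mathcal N(\Delta_D)\le C\rho .
\end{equation}

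\smallskip
\emph{Step 5: The term $\Delta_F$.}
Put
\[
\pi_i=Q_{i-1}e^{-\gamma\bar g_i/N}\,\frac{1+\bar g_i}N,\qquad \Pi_l=\sum_{i\in\mathcal B_l}\pi_i .
\]
From $xe^{-x}\le1-e^{-x}$ and $Q_i\le Q_{i-1}e^{-\gamma\bar g_i/N}$, we obtain the pathwise bounds
\begin{equation}\label{budget}
\sum_i\pi_i\le1+\frac1\gamma,\qquad Q(r_l)\sum_{i\in\mathcal B_l}\frac{1+\bar g_i}N\le\Pi_l .
\end{equation}
This is where the construction needs $\gamma>0$.

Since $Q$ is non-increasing and $x\mapsto1-e^{-x}$ is subadditive, $Q(1-e^{-F})$ is bounded at all times by
\[
\Gamma=\sum_{j(i)\ge1}Q_i\big(1-e^{-(\lambda_{j(i)}-\bar g_i)\xi_i}\big)+\sum_{\mathcal B_l\text{ from bin }0}Q(r_l)\big(1-e^{-g(nv_l)\eta_l}\big).
\]
By \eqref{cell}, the $i$th term of the first sum has $\mathcal G_{i-1}$-conditional mean
\[
Q_{i-1}e^{-\gamma\bar g_i/N}\big(e^{-\Psi(\bar g_i)/N}-e^{-\Psi(\lambda_{j(i)})/N}\big)\le C\rho\,\pi_i .
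\]

For the second sum, concavity and \eqref{par} give $\Psi(\lambda)\le\Psi(R)(1+\lambda/R)\le C\rho(R+\lambda)$. By \eqref{jensen} and \eqref{budget}, its $l$th term has $\mathcal G_{N-1}$-conditional mean at most
\[
Q(r_l)\Psi(g(nv_l))/n\le C\rho\big(\rho Q(r_l)+\Pi_l\big).
\]
For a full batch from bin $0$, we have $\rho Q(r_l)\le\Pi_l$, because each of its $M$ orders has $1+\bar g_i>R$. There are at most $C/\rho$ short batches. Hence the conditional means of all the terms of $\Gamma$ add up to at most $C\rho$ on every path.

In $\E[Z^*(1)\Gamma]$, use \eqref{mom} to replace $Z^*(1)$, term by term, by $CZ^*(i/N)$ or $CZ^*(r_l)$. These weights are measurable with respect to $\mathcal G_{i-1}$ and $\mathcal G_{N-1}$, respectively. Conditioning as above, we obtain
\begin{equation}\label{F}
\mathcal N(\Delta_F)\le C\E[Z^*(1)\Gamma]\le C\rho\E[Z^*(1)]\le C\rho .
\end{equation}

\smallskip
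\emph{Step 6: The term $\Delta_H$.}
The process $\chi_j$ changes only at the fine dates, and \eqref{fresh} gives
\begin{equation}\label{chi}
\E[\chi_j(i/N)\mid\mathcal G_i]\le\Psi(\lambda_j)/n .
\end{equation}
The jump of $Y'$ at $i/N$ and the path of $Z$ up to $(i+1)/N$ are $\mathcal G_i$-measurable. Since $\sum_j\Psi(\lambda_j)/n\le C\rho$ by \eqref{sums}, we get
\[
\E\Big[\Delta_H(1)+\int_{[0,1]}\Delta_H\,dY'\Big]\le C\rho .
\]

It remains to bound $\E\|\Delta_H\|$. The Schwarz inequality gives
\[
\Delta_H^2\le\Big(Q\sum_j\frac{\chi_j}{j\rho}\Big)\Big(Z^2\sum_jj\rho\,\chi_j\Big).
\]
At all times, the first factor is at most
\[
\Gamma'=\sum_{j=1}^m\frac1{j\rho}\Big\{1-e^{-\lambda_j\Xi_{j,0}}+\sum_{\mathcal B_l\text{ from bin }j}Q(r_l)\big(1-e^{-\lambda_j\eta_l}\big)\Big\}.
\]
Each block is unused when it is attached. Hence \eqref{fresh}, \eqref{sums}, \eqref{cell} and \eqref{budget} give
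\[
\E[\Gamma']\le C\sum_{j=1}^m\frac{1+\lambda_j}n\Big(1+\E\sum_{\mathcal B_l\text{ from bin }j}Q(r_l)\Big)\le C\rho+C\E\sum_l\Pi_l\le C .
\]
By the Schwarz inequality again, together with \eqref{chi} and the last bound in \eqref{sums},
\[
\E\|\Delta_H\|\le\E[\Gamma']^{1/2}\Big(\E[Z^*(1)^2]\sum_j\frac{j\rho\,\Psi(\lambda_j)}n\Big)^{1/2}\le C\rho .
\]
Thus $\mathcal N(\Delta_H)\le C\rho$.

This bound, with \eqref{three}, \eqref{D} and \eqref{F}, verifies the hypotheses of Lemma \ref{lem:pert} with $\delta=C\rho$. So the fine payoff is at most $\mathcal U'+C\rho$, and hence at most $U^n_k+C\rho$ by \eqref{U1}. Taking the supremum over fine strategies and letting $M\to\infty$, we arrive at
\begin{equation}\label{long}
V\le U^n_k+C\rho .
\end{equation}

\smallskip
\emph{Step 7: Restoring the horizon.}
Let $a=k/n=1+\tau$. A trader in the model $U^k$ can simulate the model $U^n_k$. She uses the Brownian motion $\tilde B_{at}=\sqrt aB_t$, and adds a private independent copy of $L_{1/n-1/k}$ to each observed increment of $L$. When the simulated strategy sells $\psi_l$, she sells $\psi_l/a$. The two speeds agree, since $k\psi_l/a=n\psi_l$. So her impact is at most the simulated one, and by the comparison principle we may suppose that the impacts are equal.

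Viewed on the time interval $[0,1]$, the simulated price satisfies
\[
d\tilde S=\sqrt a\,\hat\sigma(\tilde S)\,dB+a\hat\beta(\tilde S)\,dt
\]
between dates, with the Lipschitz functions $\hat\sigma,\hat\beta$ from the proof of Lemma \ref{lem:stab}. Her own price $S$ satisfies the same equation with $a=1$. At each date both prices are multiplied by the same factor in $(0,1]$, which does not increase $|S-\tilde S|$. It\^o's formula and the Burkholder--Davis--Gundy and Gronwall inequalities give $\E[\sup|S-\tilde S|^2]\le C\tau^2$.

Her cash falls short of the simulated cash by at most $\varphi\sup|S-\tilde S|+\varphi\tau\sup S$, and she keeps at least as many shares. Therefore $U^n_k\le U^k+C\tau$. Combining this with \eqref{long}, \eqref{par} and $\rho\le Ck^{-\theta}$ proves the proposition.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

Part (i) follows from Theorems \ref{thm:lower}(ii) and \ref{thm:upper}. Since $\Psi(\lambda)/\lambda$ is non-increasing,
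\[
d_n\ge\min\{R/n,\ \Psi(R)/R\}\qquad\text{for every }R>0 .
\]
Taking $R=n^{1/(2-\alpha)}$ and using Theorems \ref{thm:lower}(i) and \ref{thm:upper}, we get (ii).

For (iii), put $e'_n=\sup_{k\ge n}\sqrt{e_k}$, and let $\nu$ give mass $k(e'_k-e'_{k+1})$ to the point $1/k$ for each $k\ge1$. Then [C] holds, and
\[
\frac{\Psi(n)}n\ge(1-e^{-1})\int_{(0,1/n]}z\,\nu(dz)=(1-e^{-1})e'_n .
\]
Taking $R=n$ gives $d_n\ge\kappa\sqrt{e_n}$ for large $n$, and Theorem \ref{thm:lower}(i) applies. \qed

\section{Concluding Remarks}\label{sec:end}

We have shown that the convergence theorem of \cite{IK} admits no rate under its own assumptions. With positive drift, condition [J$_\alpha$] and utilities that are Lipschitz in cash and price, the worst-case error of the canonical models over this class has order exactly $n^{-\theta(\alpha)}$.

The lower bounds that match this order use linear MI. For a fixed strictly convex MI function the error may be smaller, and we have not determined its order. When $\alpha<1/2$, our lower bound for a single fixed utility loses a factor $(\log n)^2$. When $\gamma=0$, Theorem \ref{thm:zero} shows that no positive exponent is valid for all MI functions, even under [J$_{1/2}$]. The sharp rate for a given MI function in that case remains open.

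\begin{thebibliography}{99}

\bibitem{AC} R.~Almgren and N.~Chriss, \emph{Optimal execution of portfolio transactions}, J. Risk \textbf{3} (2000), no.~2, 5--39.

\bibitem{BL} D.~Bertsimas and A.~W. Lo, \emph{Optimal control of execution costs}, J. Financial Markets \textbf{1} (1998), 1--50.

\bibitem{IK} K.~Ishitani and T.~Kato, \emph{Mathematical formulation of an optimal execution problem with uncertain market impact}, Commun. Stoch. Anal. \textbf{9} (2015), no.~1; arXiv:1301.6485.

\bibitem{IK2} K.~Ishitani and T.~Kato, \emph{Theoretical and numerical analysis of an optimal execution problem with uncertain market impact}, Commun. Stoch. Anal. \textbf{9} (2015), no.~3; arXiv:1506.02789.

\bibitem{JPR} E.~R. Jakobsen, A.~Picarelli and C.~Reisinger, \emph{Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems}, Electron. Commun. Probab. \textbf{24} (2019); arXiv:1901.01193.

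\bibitem{Kato} T.~Kato, \emph{An optimal execution problem with market impact}, Finance Stoch. \textbf{18} (2014), 695--732.

\bibitem{Krylov} N.~V. Krylov, \emph{Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies}, Electron. J. Probab. \textbf{4} (1999), no.~2, 1--19.

\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}, Cambridge University Press, 2020.

\bibitem{NV} M.~Nutz and M.~Voss, \emph{The convergence rate of stochastic tracking with application to optimal execution}, preprint (2026), arXiv:2608.29468.

\bibitem{SBD} S.~Sager, H.~G. Bock and M.~Diehl, \emph{The integer approximation error in mixed-integer optimal control}, Math. Program. \textbf{133} (2012), 1--23.

\bibitem{Zhong} T.~Zhong, \emph{The optimal cost of holding actions fixed in jump control}, preprint (2026), arXiv:2605.24878.

\end{thebibliography}

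\end{document}
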